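\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\inv}{{\langle -1\rangle}}
\DeclareMathOperator{\supp}{supp}

\title[Logarithmic potential of free convolutions via Jensen's inequality]
{A short proof of the variational formula for the logarithmic potential of free additive convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu,\nu$ be compactly supported probability measures on $\R$, with $\mu$ not a point mass. Belius, Concetti and Genovese expressed the logarithmic potential of $\mu\boxplus\nu$, at real points to the left of its support, as an infimum over one real parameter. We show that their formula, including the uniqueness of the minimizer, is an instance of the conditional Jensen inequality. The conditional expectation involved is computed from the definition of freeness by a single orthogonal decomposition. No earlier result on subordination or on the edge of the support is assumed, and no complex analysis is needed.
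{\bf MSC:} 46L54, 31A10, 60B20.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:intro}

In this note we give a short proof of the main theorem of Belius, Concetti and Genovese \cite{BCG}, a variational formula for the logarithmic potential of a free additive convolution. Such potentials govern the exponential growth of determinants of sums of independent random matrices, and so enter Kac--Rice computations for random landscapes (see \cite{BCG} for references).

All measures below are compactly supported probability measures on $\R$. For such a measure $\sigma$, the logarithmic potential and the Stieltjes transform are
\begin{equation}\label{eq:UG}
    U_\sigma(z):=\int\log|\lambda-z|\,\sigma(d\lambda),
    \qquad
    G_\sigma(z):=\int\frac{\sigma(d\lambda)}{\lambda-z},
    \qquad z\in\R\setminus\supp\sigma .
\end{equation}
Write $\supp_-\sigma$ and $\supp_+\sigma$ for the least and greatest points of the support, and read $G_\sigma(\supp_\pm\sigma)$ as limits from outside. Set
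\[
    z^*_\sigma:=\supp_-\sigma,
    \qquad
    g^*_\sigma:=G_\sigma(z^*_\sigma)\in(0,\infty].
\]
Then $G_\sigma$ maps $(-\infty,z^*_\sigma)$ onto $(0,g^*_\sigma)$ with positive derivative. Let $G_\sigma^\inv$ be the inverse of $G_\sigma$ on $\R\setminus[\supp_-\sigma,\supp_+\sigma]$. The $R$-transform $R_\sigma(t):=G_\sigma^\inv(-t)-t^{-1}$, extended by continuity to $t=0$, is real analytic on
\[
    \hat D_\sigma:=\bigl(-G_\sigma(\supp_-\sigma),\,-G_\sigma(\supp_+\sigma)\bigr).
\]
As in \cite{BCG}, let $D_\sigma\supset\hat D_\sigma$ be the largest open interval to which $R_\sigma$ extends real analytically. From these definitions we will only need that
\begin{equation}\label{eq:R}
    (0,g^*_\sigma)\subset-\hat D_\sigma\subset-D_\sigma,
    \qquad\text{and}\qquad
    R_\sigma(-g)=G_\sigma^\inv(g)+g^{-1}\quad\text{for }g\in(0,g^*_\sigma).
\end{equation}
The free additive convolution $\mu\boxplus\nu$ is the law of the sum of two free variables with laws $\mu$ and $\nu$. Equivalently, it is the measure whose $R$-transform equals $R_\mu+R_\nu$ near zero \cite{V86}. Throughout we abbreviate
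\[
    \rho:=\mu\boxplus\nu .
\]

\subsection{Two special cases}

Let $\beta>0$ and $z<z^*_\rho$. If $\mu$ is the semicircle law on $[-2\beta,2\beta]$, then $R_\mu(t)=\beta^2t$, and Theorem \ref{thm:main} below becomes
\[
    U_\rho(z)=\min_{0<g<g^*_\rho}
    \left\{\frac{\beta^2g^2}{2}+\int\log(\lambda-z-\beta^2g)\,\nu(d\lambda)\right\}.
\]
If $\mu$ is the Marchenko--Pastur law with parameter $\beta$, then $R_\mu(t)=\beta/(1-t)$, and it becomes
\[
    U_\rho(z)=\min_{0<g<g^*_\rho}
    \left\{\beta\log(1+g)-\frac{\beta g}{1+g}
    +\int\log\Bigl(\lambda-z+\frac{\beta}{1+g}\Bigr)\nu(d\lambda)\right\}.
\]
These are \cite[(1.6)--(1.7)]{BCG}, except that there the positivity of the argument of the logarithm is imposed as a constraint on $g$. We will see that it holds automatically.

\subsection{The general formula}

For general $\mu$ the function to be minimized is
\begin{equation}\label{eq:E}
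    E_{\mu,\nu,z}(g):=\int_0^g sR_\mu'(-s)\,ds+\int\log\bigl(\lambda-z+R_\mu(-g)\bigr)\,\nu(d\lambda),
\end{equation}
considered on either of the domains
\begin{equation}\label{eq:domains}
    \hat{\mathcal E}_{\mu,\nu,z}:=\{g\in-\hat D_\mu: z-R_\mu(-g)<z^*_\nu\}
    \ \subset\
    \mathcal E_{\mu,\nu,z}:=\{g\in-D_\mu: z-R_\mu(-g)<z^*_\nu\}.
\end{equation}

\begin{theorem}\label{thm:main}
    Let $\mu,\nu$ be compactly supported probability measures on $\R$, with $\mu$ not a point mass. Let $\rho=\mu\boxplus\nu$ and let $z<z^*_\rho$ be real.
    \begin{enumerate}[label=\alph*)]
        \item The whole interval $(0,g^*_\rho)$ is contained in $\hat{\mathcal E}_{\mu,\nu,z}$.
        \item We have
        \begin{equation}\label{eq:main}
            U_\rho(z)
            =\inf_{g\in\hat{\mathcal E}_{\mu,\nu,z}\cap(0,g^*_\rho)}E_{\mu,\nu,z}(g)
            =\inf_{g\in\mathcal E_{\mu,\nu,z}\cap(0,g^*_\rho)}E_{\mu,\nu,z}(g),
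        \end{equation}
        and each infimum is attained at $g=G_\rho(z)$ and nowhere else.
    \end{enumerate}
\end{theorem}

\begin{remark}
    Part b) is \cite[Theorem 1.1]{BCG}, under the same hypotheses. Part a) is a by-product of our argument, and shows that both infima run over $(0,g^*_\rho)$. We do not revisit the other results of \cite{BCG}, such as the formulas for $z^*_\rho$ and $g^*_\rho$.
\end{remark}

\subsubsection{Overview of the proof of Theorem \ref{thm:main}}

Freeness enters only through the following statement about two ordinary random variables, which we prove in full.

\begin{proposition}\label{prop:coupling}
    Let $\mu,\nu$ be compactly supported probability measures on $\R$ and let $\rho=\mu\boxplus\nu$. There are real random variables $S$ and $L$, with laws $\rho$ and $\nu$, such that $S-L$ has the same variance as $\mu$, and the following holds for every $x<z^*_\rho$ and $g=G_\rho(x)$.
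    \begin{enumerate}[label=\alph*)]
        \item $g<g^*_\mu$.
        \item The number $y:=x-R_\mu(-g)$ satisfies $z^*_\nu-y\ge z^*_\rho-x$.
        \item $\EE[(S-x)^{-1}\mid L]=(L-y)^{-1}$ almost surely. In particular $G_\nu(y)=g$.
    \end{enumerate}
\end{proposition}

To prove it, we split the resolvent of a sum of two free variables into a scalar, a part ending in the first variable, and a part ending in the second. Multiplying this decomposition by the inverse of the resolvent gives all three claims.

Now take any $g\in(0,g^*_\rho)$, let $x=G_\rho^\inv(g)$, and put $X=(S-x)^{-1}$. One integration turns the proposition into the identity
\begin{equation}\label{eq:gap}
    E_{\mu,\nu,z}(g)-U_\rho(z)
    =\EE\log\bigl(1+(x-z)\,\EE[X\mid L]\bigr)-\EE\log\bigl(1+(x-z)X\bigr).
\end{equation}
The right-hand side is non-negative by Jensen's inequality, and it visibly vanishes when $x=z$. It vanishes at no other $x$, because $S-L$ is not constant. This is the theorem.

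The only earlier proof known to us is that of \cite{BCG}. It first develops the additivity of real analytic extensions of $R$-transforms. It then imports the inequality $g^*_\rho\le\min(g^*_\mu,g^*_\nu)$ of Guionnet and Ma\"ida \cite[Lemma 6.1]{GM}, which in turn rests on the theory of subordination. Finally it proves that $R_\mu'>0$, locates the minimizer through the sign of $E_{\mu,\nu,z}'$, and identifies the minimum by differentiating in $z$. Here the first two steps are replaced by the decomposition of the resolvent, and the last three by \eqref{eq:gap}. The inequality of \cite{GM} comes out as a consequence (Remark \ref{rem:byproducts}).

The content of Proposition \ref{prop:coupling} is essentially known. It is the real-axis form of Biane's subordination theorem \cite{Biane}, which extends a result of Voiculescu \cite{V93}, and the law of $S$ given $L$ is Biane's Markov kernel. See \cite{LS} for a combinatorial treatment, and \cite{BBH} for subordination functions outside the support. Splitting a free product into two branches is also an old idea, used by Woess \cite{Woess} for random walks and by Lenczewski \cite{Len} for subordination. Haagerup \cite{Haa} and Lehner \cite{Leh} derive the additivity of the $R$-transform from resolvent identities. Our contribution is the identity \eqref{eq:gap}, together with a derivation of the proposition which works directly at each real $x<z^*_\rho$, with no series or analytic continuation. A different variational formula, as a supremum over couplings of $\mu$ and $\nu$, is due to Arizmendi and Johnston \cite{AJ}; their equation (1.16) is a relative of \eqref{eq:integral} below.

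\subsection{Organization of the paper}

Section \ref{sect:prelim} recalls the operator model of the free convolution and sets up the orthogonal decomposition. Proposition \ref{prop:coupling} is proved in Section \ref{sect:resolvent}, and Theorem \ref{thm:main} in Section \ref{sect:proof}.

\section{Preliminaries on free random variables}\label{sect:prelim}

\subsection{Operator model}

The only input from the literature on free probability is the standard construction of $\mu\boxplus\nu$ (see \cite[Lectures 3, 7 and 12]{NS}). There is a $C^*$-algebra $\A$ with a faithful tracial state $\tau$, generated by $1$ and two free self-adjoint elements $a,b$ with laws $\mu,\nu$. The law of $a+b$ is $\rho$. Since $\tau$ is faithful, the spectrum of a self-adjoint element is the support of its law.

We recall what freeness means. An \emph{$a$-letter} is a polynomial in $a$ with trace zero, and a \emph{$b$-letter} is a polynomial in $b$ with trace zero. A \emph{word} is a non-empty product of letters whose types alternate. That $a$ and $b$ are free means that every word has trace zero.

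Let $H$ be the completion of $\A$ for the inner product $\langle c,d\rangle:=\tau(cd^*)$. As $\tau$ is a trace, left and right multiplications by elements of $\A$ extend to bounded operators on $H$, which are self-adjoint if the element is.

\subsection{Decomposition by the last letter}

Let $H_a\subset H$ be the closed span of the words whose rightmost letter is an $a$-letter, and define $H_b$ likewise. We write $\C$ for the multiples of $1$. The next lemma records the usual structure of a free product.

\begin{lemma}\label{lem:words}
    Left multiplication by $a$ or by $b$ maps $H_a$ into $\C\oplus H_a$, and $H_b$ into $\C\oplus H_b$. Moreover $H=\C\oplus H_a\oplus H_b$, and this sum is orthogonal.
\end{lemma}

\begin{proof}
    If $w$ and $w'$ are words ending in letters of different types, then $w(w')^*$ is a word. Since words have trace zero, the three subspaces are orthogonal.

    Let $c\in\{a,b\}$ and let $w$ be a word. Write $w=pq$, where $p$ is the first letter of $w$ if that is a $c$-letter, and $p=1$ otherwise. Then
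    \[
        cw=\bigl(cp-\tau(cp)\bigr)q+\tau(cp)\,q .
    \]
    Each term is a scalar, or a multiple of a word ending in the same type of letter as $w$. This proves the first claim.

    It follows that the closed subspace $\C\oplus H_a\oplus H_b$ is stable under left multiplication by $a$ and $b$. Hence it contains all polynomials in $a,b$, and equals $H$.
\end{proof}

\section{Conditional expectation of the resolvent (Proof of Proposition \ref{prop:coupling})}\label{sect:resolvent}

We first construct $S$ and $L$. Left multiplication by $a+b$ and right multiplication by $b$ are commuting bounded self-adjoint operators on $H$. Let $(S,L)$ be distributed according to their joint spectral measure at the unit vector $1$. Thus
\begin{equation}\label{eq:SL}
    \EE[f(S)h(L)]=\tau\bigl(f(a+b)h(b)\bigr)
\end{equation}
for all continuous functions $f$ on $\supp\rho$ and $h$ on $\supp\nu$. In particular $S$ has law $\rho$ and $L$ has law $\nu$. Also $\EE[S-L]=\tau(a)$ and
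\[
    \EE[(S-L)^2]=\tau\bigl((a+b)^2\bigr)-2\tau\bigl((a+b)b\bigr)+\tau(b^2)=\tau(a^2),
\]
so $S-L$ has the variance of $\mu$.

\begin{proof}[Proof of Proposition \ref{prop:coupling} a)--c)]
    Fix $x<z^*_\rho$. Then $T:=a+b-x$ is invertible in $\A$, and $\tau(T^{-1})=G_\rho(x)=g>0$. By Lemma \ref{lem:words} we can write
    \[
        T^{-1}=g\,(1+u+v),\qquad u\in H_a,\quad v\in H_b .
    \]
    Multiplying on the left by $T$ gives
    \[
        x+g^{-1}=(a+Tu)+(b+Tv).
    \]
    By the same lemma, the first bracket lies in $\C\oplus H_a$ and the second in $\C\oplus H_b$. Their sum is a scalar, so both are scalars:
    \begin{equation}\label{eq:scalars}
        a+Tu=r,\qquad b+Tv=r',\qquad r+r'=x+g^{-1}.
    \end{equation}

    Put $y:=x-r$; we check below that $r=R_\mu(-g)$. The first equation in \eqref{eq:scalars} says that $T(1+u)=b-y$, that is,
    \[
        T^{-1}(b-y)=1+u .
    \]
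    For a real polynomial $h$, the vector $h(b)\in\C\oplus H_b$ is orthogonal to $u$. Taking the inner product with $h(b)$ and using \eqref{eq:SL}, we get
    \[
        \EE\bigl[(S-x)^{-1}(L-y)h(L)\bigr]=\EE[h(L)].
    \]
    Since $L$ is bounded and $h$ is arbitrary, this means that
    \begin{equation}\label{eq:cond}
        (L-y)\,\EE[(S-x)^{-1}\mid L]=1\quad\text{almost surely}.
    \end{equation}
    The conditional expectation takes values in $(0,(z^*_\rho-x)^{-1}]$. Hence $y$ is real and $L-y\ge z^*_\rho-x$ almost surely, so $z^*_\nu-y\ge z^*_\rho-x>0$. Dividing \eqref{eq:cond} by $L-y$ and taking expectations gives $G_\nu(y)=g$. This proves b) and c) with $r$ in place of $R_\mu(-g)$.

    The equations \eqref{eq:scalars} are symmetric in $a$ and $b$. The previous paragraph, with their roles exchanged, therefore shows that $x-r'<z^*_\mu$ and $G_\mu(x-r')=g$. This proves a). By \eqref{eq:R} and \eqref{eq:scalars} it also gives $R_\mu(-g)=x-r'+g^{-1}=r$, as required.
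\end{proof}

\begin{remark}\label{rem:byproducts}
    Part a) and its mirror image give $g^*_\rho\le\min(g^*_\mu,g^*_\nu)$, the inequality of \cite{GM}. The last equation in \eqref{eq:scalars} reads $R_\mu(-g)+R_\nu(-g)=R_\rho(-g)$ for $g\in(0,g^*_\rho)$. So the argument also confirms that the law of $a+b$ is the measure which \cite{BCG} defines by adding $R$-transforms.
\end{remark}

\section{The formula as a Jensen inequality (Proof of Theorem \ref{thm:main})}\label{sect:proof}

For $g\in(0,g^*_\rho)$ let $x=G_\rho^\inv(g)$ and $y=x-R_\mu(-g)$. By Proposition \ref{prop:coupling}, $y$ is well defined and equals $G_\nu^\inv(g)$. Thus $x$ and $y$ are smooth functions of $g$, and both tend to $-\infty$ as $g\downarrow0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
    {\bf a)} Let $g\in(0,g^*_\rho)$. By Proposition \ref{prop:coupling} a) and \eqref{eq:R} we have $g\in-\hat D_\mu$. By Proposition \ref{prop:coupling} b),
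    \[
        z-R_\mu(-g)=y+z-x\le z^*_\nu-(z^*_\rho-z)<z^*_\nu .
    \]
    So $g\in\hat{\mathcal E}_{\mu,\nu,z}$, and both infima in \eqref{eq:main} run over $(0,g^*_\rho)$.

    \medskip
    {\bf b)} We first evaluate the first term of \eqref{eq:E}. Since $U_\sigma'=-G_\sigma$ and $G_\rho(x)=G_\nu(y)=g$,
    \[
        \frac{d}{dg}\bigl\{U_\rho(x)-U_\nu(y)\bigr\}=-g\,\frac{d}{dg}(x-y)=g\,R_\mu'(-g).
    \]
    By \eqref{eq:UG}, $U_\sigma(w)+\log G_\sigma(w)\to0$ as $w\downarrow-\infty$, for any $\sigma$. Hence $U_\rho(x)-U_\nu(y)\to0$ as $g\downarrow0$, and
    \begin{equation}\label{eq:integral}
        \int_0^g sR_\mu'(-s)\,ds=U_\rho(x)-U_\nu(y).
    \end{equation}

    Now fix $g\in(0,g^*_\rho)$, and let
    \[
        X:=(S-x)^{-1},\qquad Y:=(L-y)^{-1}=\EE[X\mid L],\qquad \phi(s):=\log\bigl(1+(x-z)s\bigr).
    \]
    Both $X$ and $Y$ take values in $I:=[0,(z^*_\rho-x)^{-1}]$. The affine function $1+(x-z)s$ is positive at both ends of $I$, because $z<z^*_\rho$. So $\phi$ is smooth and concave on $I$, and strictly concave if $x\ne z$. Since
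    \[
        \phi(X)=\log\frac{S-z}{S-x},
        \qquad
        \phi(Y)=\log\frac{L-z+R_\mu(-g)}{L-y},
    \]
    we obtain from \eqref{eq:UG}, \eqref{eq:E} and \eqref{eq:integral} that
    \[
        U_\rho(z)=U_\rho(x)+\EE\,\phi(X),
        \qquad
        E_{\mu,\nu,z}(g)=U_\rho(x)+\EE\,\phi(Y).
    \]
    Subtracting gives \eqref{eq:gap}.

    If $g=G_\rho(z)$, then $x=z$ and $\phi=0$, so $E_{\mu,\nu,z}(g)=U_\rho(z)$. For any other $g$, the function $\phi$ is strictly concave. The conditional Jensen inequality then gives $\EE\,\phi(X)\le\EE\,\phi(Y)$, with equality only if $X=Y$ almost surely. But $X=Y$ would make $S-L=x-y$ constant, whereas $S-L$ has the variance of $\mu$, which is positive. Therefore $E_{\mu,\nu,z}(g)>U_\rho(z)$ for all $g\in(0,g^*_\rho)$ other than $G_\rho(z)$.
\end{proof}

\end{document}
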